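# The sharp one-step loss of determinant tuning for random-walk ABC-MCMC on log-concave models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how much efficiency is lost when an approximate Bayesian computation (ABC) MCMC algorithm is tuned by the determinant of its expected squared jump matrix per unit cost. This criterion was proposed by Cao, Wang and Zhou for Global-Local ABC-MCMC. We consider random-walk local moves in dimension $p\ge3$ under a log-concavity assumption, with no smoothness or product structure.

We construct a model on which maximizing the criterion over the global frequency, the batch size and the Gaussian proposal covariance, with the prior as global proposal, yields a chain that needs at least order $p^3$ simulations per effective sample. Another Gaussian proposal needs only $O(p)$. We prove a matching bound for the one-step efficiency, defined as one minus the largest lag-one autocorrelation of a linear statistic: no symmetric random walk improves on the tuned Gaussian walk by more than order $p^2$. If the criterion is maximized over all symmetric increment laws, the sharp factor has order $p$.

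The acceptance rate does not reveal the loss. At every stationary point of the criterion over Gaussian covariances, its ratio to the zero-step acceptance rate lies asymptotically between $e^{-2}$ and $e^{-1}$. Both limits are attained by models with flat priors.

## 1 Introduction

When a model can be simulated but its likelihood cannot be evaluated, *approximate Bayesian computation* (ABC) replaces likelihood evaluations by comparisons between synthetic and observed data. The ABC-MCMC algorithm of Marjoram et al. (2003) makes one such comparison per proposal, so its cost depends heavily on how the proposal is tuned.

Roberts et al. (1997) derived the optimal acceptance rate 0.234 for smooth product targets. Yang et al. (2020) allowed dependence under regularity conditions, and Dobson et al. (2026) gave a general treatment of product-type scaling limits. Neal et al. (2012) obtained the rate $e^{-2}$ for product densities with a discontinuous boundary. Sherlock and Roberts (2009) showed that the optimal rate can fall far below 0.234. Sherlock et al. (2015) and Sherlock (2016) treated noisy likelihoods in a high-dimensional limit where the noise does not depend on the parameter. The shape of the proposal was studied through diffusion limits by Roberts and Rosenthal (2001) and Negrea (2019). Pasarica and Gelman (2010) proposed maximizing the *expected squared jump distance* (ESJD), whose affine invariant form requires the posterior covariance.

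Cao et al. (2024) introduced Global-Local ABC-MCMC and removed this requirement. They maximize the $p$-th root of the determinant of the expected squared jump matrix, divided by the cost of an iteration. This criterion, called cESJD, accounts for the different scales of the parameters without estimating them. They use it to select the global frequency, the batch size and a local step size, and they do not bound its distance from the best tuning.

In this paper, we determine that distance when the covariance of a random-walk local move is among the hyperparameters. For log-concave models, the worst-case loss in one-step efficiency is exactly of order $p^2$. Our example realizes the same loss in the integrated autocorrelation time, and it does so already when only two step sizes are tuned. The loss cannot be removed by choosing another function of the jump matrix, as long as its ranking is invariant under linear reparameterization.

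Determinant maximization over a convex class loses at most a factor $p$, by the equivalence theorem of Kiefer and Wolfowitz (1960). Gaussian proposals do not form a convex class, and our example shows that this guarantee fails for them by a further factor $p$. To prove the correct bound, we show that the tuned proposal has a relative acceptance rate between $e^{-2}-O(p^{-1/2})$ and $e^{-1}+O(p^{-1})$. Unlike the scaling results above, this holds uniformly over the log-concave class and requires no limiting process. The main external tool is an inequality of Cordero-Erausquin et al. (2004). The use of first-order conditions to make a restricted Gaussian measure isotropic follows Bobkov (2011).

Section 2 describes the algorithm and the criterion. Section 3 establishes the general bounds, and Section 4 gives the examples that attain them. Section 5 concludes. The proofs of the propositions and theorems are in the Appendix.

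## 2 An ABC-MCMC tuned by the determinant criterion

### 2.1 The local and global moves

Let $\pi$ be a prior density on $\mathbb R^p$, let $P_\theta$ be the simulator, and let $K_\varepsilon(x,y)$ compare synthetic data $x$ with the observation $y$. Put
$$W_\theta=\pi(\theta)K_\varepsilon(x,y),\quad x\sim P_\theta,\qquad Z=\int \mathbb E W_\theta\,d\theta\in(0,\infty).$$
The ABC posterior is $\pi_\varepsilon(\theta)=\mathbb EW_\theta/Z$, and $\Sigma$ denotes its covariance. The prior may be improper when no global move is used.

The local move draws an increment $v$ from a symmetric law $\nu$ and simulates a new weight $W'_{\theta+v}$. It accepts with probability $\min\{1,W'_{\theta+v}/W_\theta\}$. Define $H(\theta,r)=\mathbb P(W_\theta>e^r)$. At stationarity, the increment $v$ is accepted with probability
$$A(v)=\frac1Z\int\mathbb E\min\{W_\theta,W'_{\theta+v}\}\,d\theta=\frac1Z\iint H(\theta,r)H(\theta+v,r)e^r\,dr\,d\theta. \tag{1}$$
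This representation of a minimum was used to prove positivity by Baxendale (2005) and Sherlock (2016).

The *zero-step acceptance rate* $\alpha_0=A(0)$ is that of a move which only simulates the data again. We write $g=A/\alpha_0$. The *jump matrix* of the local move is
$$M(\nu)=\mathbb E[(\theta_1-\theta_0)(\theta_1-\theta_0)^\top]=\alpha_0\int vv^\top g(v)\,\nu(dv).$$

The global move is ABC-i-SIR (iterated sampling importance resampling), here with the prior as importance proposal. It simulates $N_b$ independent candidates and resamples among them and the current state with weights $K_\varepsilon$. Let $M_g$ be its jump matrix. Global-Local ABC-MCMC makes a global move with probability $\gamma$ and a local move otherwise.

### 2.2 The tuning criterion

As in Section 6.1 of Cao et al. (2024), a local move costs one simulation and a global move costs $N_b$. Their criterion is then
$$\mathrm{cESJD}=\frac{\det\{\gamma M_g+(1-\gamma)M(\nu)\}^{1/p}}{\gamma N_b+1-\gamma}. \tag{2}$$
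For $\nu=\mathcal N(0,\Lambda)$ we write $M(\Lambda)$, and $a(\Lambda)=\int g\,d\nu$ is the *relative acceptance rate*. With $\gamma=0$, the criterion becomes $J(\Lambda)=\det M(\Lambda)^{1/p}$.

We measure the *one-step efficiency* of a local move by
$$\mathrm{eff}(\nu)=\min_{u\ne0}\frac{u^\top M(\nu)u}{2u^\top\Sigma u}.$$
This is one minus the largest lag-one autocorrelation of a linear statistic. The spectral gap is the same minimum taken over all square-integrable statistics, so $\mathrm{Gap}\le\mathrm{eff}$.

The local chain is reversible. If a statistic $f$ has lag-one autocorrelation $\rho_1(f)$, the spectral theorem and Jensen's inequality bound its integrated autocorrelation time by
$$\frac{2}{1-\rho_1(f)}-1\le \mathrm{IAT}(f)\le\frac2{\mathrm{Gap}}. \tag{3}$$
For a local chain, $\mathrm{IAT}(f)$ is the number of simulations per effective sample.

## 3 Properties

In this section, we describe every stationary point of $J$ and bound its loss.

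**Notations:** The symbols $c,C$ denote positive universal constants, and $\preceq$ is the positive semidefinite order. For a given $\Lambda$, let $\Gamma$ be the covariance of $\Lambda^{-1/2}v$ given that the increment $v$ is accepted. Thus $M(\Lambda)=\alpha_0a(\Lambda)\Lambda^{1/2}\Gamma\Lambda^{1/2}$. We put $S=I-\Gamma$.

**Definition 1.** A positive definite matrix $\Lambda$ is *tuned* if it is a stationary point of $J$.

**Assumption 1.** The dimension is $p\ge3$, and $H$ is log-concave on $\mathbb R^{p+1}$.

Assumption 1 holds in each of the following cases.

- The kernel is uniform, and both the prior and the hit probability $h(\theta)=P_\theta(K_\varepsilon=1)$ are log-concave. Then $H=h(\theta)\mathbb I\{r<\log\pi(\theta)\}$.
- The simulator is linear with additive log-concave noise, and the prior and kernel are log-concave. This follows from the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.
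- The weight $W_\theta$ is deterministic and log-concave. This is ordinary random-walk Metropolis on an arbitrary log-concave target.

**Proposition 1.** *Under Assumption 1, $J$ attains its maximum. At every tuned $\Lambda$,*
$$\operatorname{tr}S\le2,\qquad \Gamma\succeq \tfrac17 I,\qquad \frac{2}{p+20}I\preceq S\preceq\frac{42}{p+20}I .$$

The quantity $u^\top Su/2$ is the rate at which $\log a$ falls when the proposal variance is inflated in the standardized direction $u$. Proposition 1 therefore says that the criterion allots each direction a share of order $1/p$ of the rejections, however slowly that direction mixes.

**Proposition 2.** *Under Assumption 1, every tuned $\Lambda$ satisfies*
$$\max\{c,\ e^{-2}-Cp^{-1/2}\}\le a(\Lambda)\le e^{-p/(p+20)}.$$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\nu$ be any symmetric increment law.*

*(i) For every tuned $\Lambda$,*
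$$M(\nu)\preceq\frac{7e\,(p+20)^2}{a(\Lambda)}M(\Lambda).$$
*In particular, $\mathrm{eff}(\nu)\le Cp^2\,\mathrm{eff}(\Lambda)$.*

*(ii) There is a law $\nu^*$ that maximizes $\det M$ over all symmetric laws, and every such law satisfies $M(\nu)\preceq p\,M(\nu^*)$.*

Part (ii) is the Kiefer–Wolfowitz argument, included for comparison. The next proposition is a standard symmetry argument, going back to Nash (1950). It shows that the determinant is forced by the wish to tune without knowing the scales.

**Proposition 3.** *Let $\Phi$ be a real function on positive definite matrices with $\Phi(sM)>\Phi(M)$ for $s>1$. Suppose that $\Phi(M)\le\Phi(M')$ implies $\Phi(BMB^\top)\le\Phi(BM'B^\top)$ for every invertible $B$. Then $\Phi$ is a strictly increasing function of $\det M$.*

Any such criterion, applied to the jump matrix per unit cost, has the same maximizers as (2).

## 4 Toy examples

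### 4.1 A model that attains the loss

Let $n=p-1$ and $\theta=(\vartheta,t)\in\mathbb R^n\times\mathbb R$. Under the prior, $\vartheta$ is uniform on the ball of radius $R$ and, independently, $t\sim\mathrm{Exp}(1)$. The simulator returns
$$x=\mathbb I\{|\vartheta|^2/2+\omega>t\},\qquad\omega\sim\mathrm{Exp}(1).$$
The observation is $y=0$, and the kernel accepts exact matches. The parameter $t$ acts as a tolerance with an exponential prior, as in the augmentation of Bortot et al. (2007).

The hit probability is $h(\theta)=(1-e^{-(t-|\vartheta|^2/2)})_+$. It is log-concave, so Assumption 1 holds. Under the posterior, $\vartheta$ is standard Gaussian conditioned on $|\vartheta|\le R$, and
$$t=|\vartheta|^2/2+E_1+E_2/2, \tag{4}$$
where $\vartheta,E_1,E_2$ are independent and $E_1,E_2\sim\mathrm{Exp}(1)$.

**Theorem 2.** *For every $p\ge3$ and all sufficiently large $R$, depending on $p$, this model has the following properties.*

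*(i) The local move with $\Lambda_0=\mathrm{diag}(I_n/n,\,1)$ has $\mathrm{Gap}\ge c/p$. Hence $\mathrm{IAT}(f)\le Cp$ for every square-integrable $f$.*

*(ii) Every tuned $\Lambda$ has $\mathrm{eff}(\Lambda)\le C/p^3$ and $\mathrm{IAT}(t)\ge cp^3-1$.*

*(iii) With the prior as importance proposal, every maximizer of cESJD over $(\gamma,N_b,\Lambda)$ has $\gamma=0$ and a tuned $\Lambda$.*

*(iv) Every maximizer $\nu^*$ of $\det M$ over all symmetric laws has $\mathrm{eff}(\nu^*)\le8/p^2$.*

Theorems 1 and 2 together give the sharp orders.

**Corollary 1.** *Over all models satisfying Assumption 1 and all symmetric $\nu$,*
$$cp^2\le\sup\frac{\mathrm{eff}(\nu)}{\mathrm{eff}(\Lambda)}\le Cp^2,\qquad cp\le\sup\frac{\mathrm{eff}(\nu)}{\mathrm{eff}(\nu^*)}\le p,$$
*where $\Lambda$ is tuned and $\nu^*$ is as in Theorem 1(ii).*

The mechanism is simple. Because of the exponential prior, a step $\tau$ in $t$ causes rejections at a rate linear in $|\tau|$. By Proposition 1, the tuned step is then $O(1/p)$. But $t$ has posterior variance of order $p$, and steps of order one were affordable.

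The loss does not require a search over full matrices. The function $g$ is invariant under orthogonal maps of the first $n$ coordinates and under a sign change of the last. At $\Lambda=\mathrm{diag}(s_1^2I_n,s_2^2)$, the gradient of $J$ therefore has the same block-scalar form. Consequently, a maximizer over the two step sizes $(s_1,s_2)$ is already tuned.

### 4.2 Two models at the ends of the acceptance window

Both models have a flat prior, a Poisson simulator, the observation $y=0$ and exact matching.

First let $x\sim\mathrm{Poisson}(|\theta|^2/2)$, so that $g(v)=e^{-|v|^2/4}$. If $\Lambda$ has eigenvalues $\lambda_i$, then
$$J(\Lambda)\propto\prod_i\lambda_i^{1/p}(1+\lambda_i/2)^{-1/2-1/p}.$$
The only tuned matrix is $(4/p)I$, and $a=(1+2/p)^{-p/2}\to e^{-1}$.

Next let $x\sim\mathrm{Poisson}(\sum_i\theta_i)$ on the positive orthant, so that $g(v)=e^{-\sum_i|v_i|}$. Here $V=-\log g$ is a norm. In the notation of Appendix A.1, this gives $D=V$. Lemma 2 and Proposition 1 then yield, at every tuned $\Lambda$,
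$$\log(1/a)=\mathbb E_\mu V+\mathrm{KL}(\mu\,\|\,\phi)\ge\operatorname{tr}S\ge\frac{2p}{p+20}.$$
Together with Proposition 2, this shows that $a\to e^{-2}$.

## 5 Conclusion

In this article, we have quantified the price of tuning random-walk ABC-MCMC by the determinant of its jump matrix. For log-concave models, the sharp loss in one-step efficiency has order $p^2$ over Gaussian proposals and order $p$ over all symmetric proposals. The relative acceptance rate of the tuned Gaussian chain stays in a conventional range even when the loss is largest. By Proposition 3, an invariant remedy must use more information than the jump matrix, for instance an estimate of $\Sigma$.

The same phenomenon affects $a(\Lambda)\det(\Lambda)^{1/p}$, an averaged, fixed-exponent version of the entropy-based objective of Titsias and Dellaportas (2019). Its stationary points have $S=2I/p$ and so satisfy the inequalities of Proposition 1. Proposition 2, Theorem 1(i) and Theorem 2(ii) use nothing else about $\Lambda$, and they hold for these points too.

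Several questions remain. First, Theorem 1 controls lag-one autocorrelations only. We do not claim that $p^2$ bounds the loss in integrated autocorrelation time on every model. Second, our results do not cover the Langevin local move or the adapted importance proposals of Cao et al. (2024). Third, we have not optimized the constants, so the separation concerns orders in $p$.

## Appendix A: Proofs

### A.1 Preliminaries

By (1), $A$ is the autocorrelation in $\theta$ of the square-integrable function $He^{r/2}$. By Plancherel's theorem, $g(v)=\mathbb E\cos\langle\xi,v\rangle$ for a symmetric random vector $\xi$ with a density. Thus $g$ is even and continuous, satisfies $g\le g(0)=1$, and vanishes at infinity. By Prékopa's theorem it is log-concave, so it decays exponentially.

Given $\Lambda$, we *standardize* by replacing $g(v)$ with $g(\Lambda^{1/2}v)$. This preserves the properties above, stationarity and the order $\preceq$, and it makes $\Lambda=I$. Let $\phi$ be the standard Gaussian density, and put
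$$a=\int g\phi,\qquad\mu=g\phi/a,\qquad V=-\log g,\qquad D(z)=\langle z,\nabla V(z)\rangle .$$
Then $\mu$ is even and has covariance $\Gamma$. For a unit vector $u$ we write $z_u=\langle z,u\rangle$.

We use three published inequalities.

**(F1)** (Cordero-Erausquin et al., 2004.) If $\mu$ has an even log-concave density with respect to $\phi$ and $f$ is an even polynomial, then $\operatorname{Var}_\mu f\le\frac12\mathbb E_\mu|\nabla f|^2$. The nonsmooth case follows from the smooth one by convolving $g$ with a narrow Gaussian.

**(F2)** (Hensley, 1980.) An even log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/(\sqrt2\sigma)$.

**(F3)** (Pisier, 1986.) For $f\in W^{1,1}(\phi)$, we have $\int|f-\int f\phi|\,\phi\le2\int|\nabla f|\,\phi$.

**Lemma 1.** *Let $\zeta$ have the law of $\xi$ reweighted by $e^{-|\xi|^2/2}/a$. Then $S=\mathbb E\zeta\zeta^\top\succeq0$ and $\log(1/a)\ge\frac12\operatorname{tr}S$. For every $b\in\mathbb R^p$,*
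$$\int g(z+b)\phi(z)\,dz=a\,\mathbb E\cos\langle b,\zeta\rangle. \tag{5}$$
*For every $B\succeq0$,*
$$\mathbb E_\mu[(z^\top Bz)zz^\top]\succeq\operatorname{tr}(B\Gamma)\Gamma+2\Gamma B\Gamma-\operatorname{tr}(BS)S-2SBS. \tag{6}$$

*Proof.* Integrating $\cos\langle\xi,z+b\rangle$ against $\phi$ gives $a=\mathbb Ee^{-|\xi|^2/2}$ and (5). Equivalently,
$$\mathbb E_\mu e^{\langle b,z\rangle}=e^{|b|^2/2}\,\mathbb E\cos\langle b,\zeta\rangle .$$
Take logarithms and compare Taylor coefficients at $b=0$. The second-order terms give $\Gamma=I-\mathbb E\zeta\zeta^\top$. The fourth-order terms show that $\mu$ and $\zeta$ have the same fourth cumulants. Hence the left side of (6) minus the right side equals $\mathbb E[(\zeta^\top B\zeta)\zeta\zeta^\top]\succeq0$. Finally, Jensen's inequality gives $1/a=\mathbb Ee^{|\zeta|^2/2}\ge e^{\operatorname{tr}S/2}$. ∎

**Lemma 2.** *For $\mu$-almost every $z$ and all $w\in\mathbb R^p$,*
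$$0\le V(z)\le D(z),\qquad|\langle\nabla V(z),w\rangle|\le V(w)+D(z). \tag{7}$$
*For every unit vector $u$,*
$$\mathbb E_\mu[z_u\partial_uV]=u^\top Su,\qquad\mathbb E_\mu D=\operatorname{tr}S,\qquad\mathbb E_\mu[z_u^2D]\le\operatorname{tr}S+2. \tag{8}$$

*Proof.* Convexity and evenness give
$$V(w)=V(\pm w)\ge V(z)\pm\langle\nabla V(z),w\rangle-D(z).$$
Since $V\ge V(0)=0$, both parts of (7) follow.

On each line, $g$ is continuous, unimodal, and locally Lipschitz where it is positive. It is therefore absolutely continuous there, with total variation at most 2. So $g\in W^{1,1}(\phi)$, and integration by parts gives
$$\mathbb E_\mu[f\,\partial_uV]=\mathbb E_\mu[\partial_uf-z_uf]$$
for every polynomial $f$. This proves the two identities in (8). It also gives
$$\mathbb E_\mu[Dzz^\top]=(p+2)\Gamma-\mathbb E_\mu[|z|^2zz^\top].$$
For $B=I$, the right side of (6) equals $(p+2)\Gamma-(\operatorname{tr}S)I-2S$. Hence $\mathbb E_\mu[Dzz^\top]\preceq(\operatorname{tr}S)I+2S$, and $S\preceq I$ completes the proof. ∎

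### A.2 Proof of Proposition 1

We have $M(\Lambda)\preceq\Lambda$. The exponential decay of $g$ also gives $M(\Lambda)\preceq K\min\{1,\det\Lambda^{-1/2}\}I$, with $K$ depending on the model. Thus $J$ tends to zero whenever $\Lambda$ leaves every compact set of positive definite matrices. Since $J$ is positive and smooth, it attains its maximum.

Standardize at a tuned $\Lambda$, and put $G=\Gamma^{-1}$ and $Q=z^\top Gz$. For a proposal with precision matrix $B$, the jump matrix is proportional to
$$\det(B)^{1/2}\int zz^\top g(z)e^{-z^\top Bz/2}\,dz .$$
The gradient of its log-determinant at $B=I$ is $\frac p2I-\frac12\mathbb E_\mu[Qzz^\top]$. Stationarity therefore means that
$$\mathbb E_\mu[Qzz^\top]=pI. \tag{9}$$

Multiplying by $G$ and taking traces gives $\mathbb E_\mu Q^2=p\operatorname{tr}G$. Also $\mathbb E_\mu Q=p$. By (F1),
$$p\operatorname{tr}G-p^2=\operatorname{Var}_\mu Q\le2\,\mathbb E_\mu|Gz|^2=2\operatorname{tr}G .$$
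Hence $\operatorname{tr}G\le p^2/(p-2)$. It follows that $\operatorname{tr}\Gamma\ge p^2/\operatorname{tr}G\ge p-2$, which is $\operatorname{tr}S\le2$.

The matrix $GS=G-I$ is positive semidefinite, with trace at most $2p/(p-2)\le6$. Therefore $\Gamma\succeq I/7$ and $SGS\preceq6S$. Now apply (6) with $B=G$ and use (9):
$$pI\succeq(p+2)(I-S)-6S-12S .$$
This is $S\succeq2I/(p+20)$. The largest eigenvalue of $S$ is then at most $2-2(p-1)/(p+20)=42/(p+20)$. ∎

### A.3 Proof of Proposition 2

The upper bound follows from Lemma 1 and $\operatorname{tr}S\ge2p/(p+20)$. We prove the lower bound in three steps, in standardized coordinates.

*Step 1: a polynomial bound.* By (F2) and $\Gamma\succeq I/7$,
$$\mu(|z_u|\le r)\le4r\qquad\text{for all } r>0 \text{ and all unit } u. \tag{10}$$
Lemma 2 gives $\mathbb E_\mu V\le2$, so the closed symmetric convex set $\{V\le4\}$ has $\mu$-measure at least $1/2$. By (10), its support function is at least $1/8$ in every direction. It therefore contains the ball of radius $1/8$.

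Let $a_s=\int g(sz)\phi(z)\,dz$. For $s=1/(16\sqrt p)$, Markov's inequality gives $a_s\ge\frac34e^{-4}$.

Let $\mu_s\propto g(s\,\cdot)\phi$. The first two derivatives of $\log a_s$ with respect to $\log s$ are
$$\mathbb E_{\mu_s}|z|^2-p\qquad\text{and}\qquad\operatorname{Var}_{\mu_s}|z|^2-2\,\mathbb E_{\mu_s}|z|^2 .$$
The second is nonpositive by (F1). The first equals $-\operatorname{tr}S\ge-2$ at $s=1$. Thus $a\ge s^2a_s$ for $s\le1$, and so $a\ge c/p$.

*Step 2: a large ball.* Put $b=\sqrt{p/42}$ and $\ell=\log(4/a)$. By (5) and Proposition 1, for every unit $u$,
$$\int g(z+bu)\phi(z)\,dz\ge a\,(1-b^2u^\top Su/2)\ge a/2 .$$
Since $g\le1$, the event $\{g(z+bu)\ge a/4\}$ has Gaussian probability at least $a/4$. The event $\{z_u\le-\sqrt{2\ell}\}$ has probability at most $a/8$. Hence the convex set $\{V\le\ell\}$ has support function at least $b-\sqrt{2\ell}$ in every direction.

By Step 1, $\ell\le\log p+C$. For $p$ larger than a universal constant, $\{V\le\ell\}$ therefore contains the ball of radius $b/2$. By (7), $|\nabla V|\le2(\ell+D)/b$.

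*Step 3: concentration.* Applying (F3) to $g/a$ gives
$$\delta:=\int|g/a-1|\,\phi\le2\,\mathbb E_\mu|\nabla V|\le4(\ell+2)/b .$$
By Jensen's inequality, $\mathbb E_\mu g\ge e^{-\mathbb E_\mu V}\ge e^{-2}$. On the other hand,
$$\mathbb E_\mu g-a=\int g\,(g/a-1)\,\phi\le\delta .$$
Hence $a\ge e^{-2}-C(\ell+2)/\sqrt p$.

Since $\ell\le\log p+C$, this gives $a\ge e^{-2}/2$ for all large $p$. Then $\ell\le C$, and the same inequality gives $a\ge e^{-2}-Cp^{-1/2}$. The finitely many remaining dimensions are covered by Step 1 after adjusting $c$ and $C$. ∎

### A.4 Proof of Theorem 1

(i) Standardize, and let $w=|w|u$ satisfy $g(w)>0$. By (7), (8) and the Cauchy–Schwarz inequality,
$$|w|\,u^\top Su=\mathbb E_\mu[z_u\langle\nabla V,w\rangle]\le V(w)\,\mathbb E_\mu|z_u|+\{\mathbb E_\mu D\cdot\mathbb E_\mu[z_u^2D]\}^{1/2}\le V(w)+3 .$$
Proposition 1 now gives $g(w)\le\exp\{3-2|w|/(p+20)\}$ for all $w$. Maximizing over $|w|$ yields $|w|^2g(w)\le e(p+20)^2$. Hence
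$$M(\nu)\preceq\alpha_0\,e(p+20)^2I,\qquad M(\Lambda)=\alpha_0a\Gamma\succeq\alpha_0aI/7 .$$
This proves the matrix inequality. The bound on $\mathrm{eff}$ follows from Proposition 2.

(ii) The matrices $M(\nu)$ form the convex hull of the compact set $\{\alpha_0g(v)vv^\top:v\in\mathbb R^p\}$. So a maximizing matrix $M^*$ exists. It is positive definite, and it is unique because $\log\det$ is strictly concave. Differentiating $\log\det\{(1-s)M^*+sM(\nu)\}$ at $s=0$ gives
$$\operatorname{tr}\{(M^*)^{-1}M(\nu)\}\le p, \tag{11}$$
which implies $M(\nu)\preceq pM^*$. ∎

### A.5 Proof of Proposition 3

Let $M=\mathrm{diag}(d_1,d_2,d_3,\dots)$ and $M'=\mathrm{diag}(\lambda d_1,d_2/\lambda,d_3,\dots)$. Let $B$ act as $\left(\begin{smallmatrix}0&b\\1/b&0\end{smallmatrix}\right)$ on the first two coordinates, with $b^2=\lambda d_1/d_2$, and as the identity on the others. Congruence by $B$ exchanges $M$ and $M'$, so $\Phi(M)=\Phi(M')$. The same holds for any pair of coordinates.

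Two positive definite matrices with equal determinants can be diagonalized by a common congruence. They are then joined by $p-1$ such steps. Thus $\Phi$ depends only on the determinant, and the scaling condition makes the dependence strictly increasing. ∎

### A.6 Proof of Theorem 2

As $R\to\infty$, we have $Z\to0$ and, by (4), $\operatorname{Var}t\to n/2+5/4$. We take $R$ large enough that $R^2\ge n+2$ and $\operatorname{Var}t\ge p/2$. Write an increment as $v=(w,\tau)\in\mathbb R^n\times\mathbb R$.

**Part (i).** We use the standard conductance argument, in the form given by Andrieu et al. (2024). In the norm $|\theta|_*=(n|\vartheta|^2+t^2)^{1/2}$, the proposal is standard Gaussian. A move from $\theta$ to $\eta$ is accepted with probability
$$\alpha(\theta,\eta)=h(\eta)\min\{1,\pi(\eta)/\pi(\theta)\}.$$

*Uniform acceptance.* Fix $\theta$ with $\pi_\varepsilon(\theta)>0$. Write $w=z/\sqrt n$, with the first axis along $\vartheta$. The event
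$$-\sqrt2\le z_1\le-1,\qquad\sum_{i\ge2}z_i^2\le2(n-1),\qquad2\le\tau\le3$$
has probability at least $c$. On this event,
$$|\vartheta+w|^2\le|\vartheta|^2-2|\vartheta|/\sqrt n+2 .$$
The right side is at most $|\vartheta|^2$ if $|\vartheta|\ge\sqrt n$, and at most $n+2$ otherwise. So the proposal stays in the ball. It has $h\ge1-e^{-1}$ and prior ratio at least $e^{-3}$. The acceptance probability from every such $\theta$ is therefore at least a universal constant $\kappa>0$.

*Overlap.* If $\pi(\theta)\ge\pi(\theta')$, then $\alpha(\theta,\cdot)\le\alpha(\theta',\cdot)$. The two proposal laws are within $|\theta-\theta'|_*/2$ in total variation. Hence the transition laws $P(\theta,\cdot)$ and $P(\theta',\cdot)$ share mass at least $\kappa/2$ whenever $|\theta-\theta'|_*\le\kappa$.

*Isoperimetry.* The truncated Gaussian has Poincaré constant at most 1 (Brascamp and Lieb, 1976), and $\mathrm{Exp}(1)$ has Poincaré constant 4. Let $f$ be 1-Lipschitz for $|\cdot|_*$, and regard it as a function of $(\vartheta,E_1,E_2)$ through (4). Tensorization gives
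$$\operatorname{Var}f\le\mathbb E(n+|\vartheta|^2)+4+1\le2n+5 .$$
For a log-concave measure, the Cheeger constant $\psi$ is at least $c/\sup_f(\operatorname{Var}f)^{1/2}$, where the supremum is over 1-Lipschitz functions (Milman, 2009). Thus $\psi\ge c/\sqrt p$.

*Conductance.* Work within the set where $\pi_\varepsilon>0$, and let $\pi_\varepsilon(U)\le1/2$. Put
$$U_1=\{\theta\in U:P(\theta,U^c)<\kappa/4\},\qquad U_2=\{\theta\in U^c:P(\theta,U)<\kappa/4\},$$
and let $U_3$ be the remainder. By reversibility, the stationary flow out of $U$ is at least $\kappa\,\pi_\varepsilon(U_3)/8$.

If $\pi_\varepsilon(U_1)\le\pi_\varepsilon(U)/2$ or $\pi_\varepsilon(U_2)\le\pi_\varepsilon(U^c)/2$, then $\pi_\varepsilon(U_3)\ge\pi_\varepsilon(U)/2$. Otherwise we use the overlap bound, which shows that $U_1$ and $U_2$ are at distance at least $\kappa$. This gives $\pi_\varepsilon(U_3)\ge\psi\kappa\,\pi_\varepsilon(U)/2$.

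So the conductance is at least $c/\sqrt p$. The gap is at least half the squared conductance (Lawler and Sokal, 1988), hence $\mathrm{Gap}\ge c/p$, with $c$ independent of $R$. The bound on $\mathrm{IAT}$ follows from (3).

**Part (ii).** The prior is proportional to $e^{-t}$ on its support. Therefore
$$\min\{\pi(\theta),\pi(\theta+v)\}=e^{-|\tau|/2}\sqrt{\pi(\theta)\pi(\theta+v)},$$
and (1) gives
$$g(v)=e^{-|\tau|/2}\,\tilde g(v). \tag{12}$$
Here $\tilde g$ is the normalized autocorrelation of $h\sqrt\pi$, so it is even, continuous and log-concave.

Standardize at a tuned $\Lambda$, and let $\sigma^2=\Lambda_{pp}$. Then $\tau=\sigma z_u$ for some unit vector $u$. Under $\mu$, the variable $X=z_u$ has density proportional to $e^{-x^2/2-\sigma|x|/2}k(x)$. By Prékopa's theorem, $k$ is even and log-concave, so $xk'(x)\le0$. Integration by parts gives
$$1=\mathbb E\Big[X^2+\frac\sigma2|X|-\frac{Xk'(X)}{k(X)}\Big]\ge u^\top\Gamma u+\frac\sigma2\,\mathbb E|X| .$$
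By (10), $\mathbb E|X|\ge1/16$. Hence
$$\sigma\le32\,u^\top Su\le C/p$$
by Proposition 1. It follows that
$$\mathrm{eff}(\Lambda)\le1-\rho_1(t)=\frac{M(\Lambda)_{pp}}{2\operatorname{Var}t}\le\frac{\sigma^2}{p}\le\frac C{p^3}.$$
The bound on $\mathrm{IAT}(t)$ follows from (3).

**Part (iii).** A global move can only go to a candidate that matches the data. Each candidate matches with probability $Z$, and it is then a posterior draw independent of the current state. Thus $M_g\preceq2N_bZ\Sigma$.

Choose coordinates in which $\Sigma=I$. Then $M(\Lambda)\preceq4I$. By part (i), $M(\Lambda_0)\succeq2\,\mathrm{Gap}\cdot I$, so
$$d^*:=\max_\Lambda\det M(\Lambda)\ge(c/p)^p$$
uniformly in $R$. Put $\beta=\gamma N_b/(\gamma N_b+1-\gamma)$. Then
$$\mathrm{cESJD}^p\le\det\{(1-\beta)M(\Lambda)+2\beta ZI\}\le(1-\beta)\,d^*+2\beta Z\,p\,4^{p-1}.$$
For the last step, telescope the product of the eigenvalues, each of which is at most 4.

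For large $R$ we have $2Zp\,4^{p-1}<d^*$. The right side is then below $d^*$ whenever $\gamma>0$, whereas $\gamma=0$ attains $d^*$. So every maximizer has $\gamma=0$, and its $\Lambda$ maximizes $J$.

**Part (iv).** The function $g(w,\tau)$ is invariant under orthogonal maps of $w$. Since it is even in $v$, it is also even in $\tau$. Uniqueness of $M^*$ then gives $M^*=\mathrm{diag}(m_1I_n,m_2)$. Apply (11) to the law that is uniform on $\{\pm v\}$:
$$\Psi(w,\tau):=\alpha_0\,g(w,\tau)\big(|w|^2/m_1+\tau^2/m_2\big)\le p\qquad\text{for all }(w,\tau).$$
Since $\int\Psi\,d\nu^*=p$, equality holds $\nu^*$-almost everywhere. As $m_2>0$, it holds at some point with $\tau\ne0$.

The function $\tilde g(w,\cdot)$ is even and log-concave, so (12) gives $g(w,\tau)\le e^{-|\tau|/2}g(w,0)$. At the point of equality,
$$p\le e^{-|\tau|/2}\{\Psi(w,0)+\tau^2/m_2\}\le e^{-|\tau|/2}\,(p+\tau^2/m_2).$$
Since $e^{|\tau|/2}-1\ge\tau^2/8$, we obtain $m_2\le8/p$. Therefore $\mathrm{eff}(\nu^*)\le m_2/(2\operatorname{Var}t)\le8/p^2$. ∎
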